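# One Sample Suffices for Online Non-Centroid Clustering with Delays and Time-Varying Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online clustering with delays, points arrive in a metric space and must be grouped into clusters of size $k$. The cost is the distance within clusters plus the time that points wait. Constant competitive ratios are known for stationary random arrivals, in the limit of infinitely many points. We study independent arrivals whose rate and location distribution change *arbitrarily* over time, assuming only that each potential arrival is absent with probability at least $\varepsilon$. For fixed $k$ and $\varepsilon$, the best possible ratio against the offline optimum is then $\Theta(\log N/\log\log N)$ for $N$ potential arrivals, even if the distributions are known. Our main result is that everything an online algorithm *can* achieve is achievable, up to a constant, from **one sample** of the input. We give a polynomial-time algorithm that sees one independent past sequence and costs at most $O(k/\varepsilon^2)$ times as much as the optimal online algorithm that knows all the distributions. This holds in every finite metric space and for every horizon, with no additive term. It is new already for $k=2$, which is min-cost perfect matching with delays.

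## 1 Introduction

A gaming platform groups waiting players into teams, trading the quality of a team against the time spent assembling it. Who logs in depends on the hour. One region wakes up while another goes to sleep, and a tournament releases thousands of players at once. The platform has no exact model of this traffic, but it does have yesterday's log.

Such problems are captured by online *non-centroid* clustering *with delays*. On adversarial inputs no constant competitive ratio is possible, even for clusters of size two [2]. Mari, Pawłowski, Ren and Sankowski [14] obtained a constant ratio for pairs under Poisson arrivals with fixed rates. Cohen [6] introduced the clustering framework and studied it for arrivals drawn from a fixed, unknown distribution. Both analyses give each location a radius that balances distance against the expected wait for a neighbor, and both let the number of points tend to infinity. They therefore rely on stationarity. Cohen asks what happens when the distribution is known or changes over time.

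With changing distributions there are two questions. Can an online algorithm still keep up with the offline optimum? If not, can we find a nearly optimal online algorithm, and how much must we know about the distributions to do so? The optimal one solves a Markov decision process whose states are all possible sets of waiting points.

**Contributions.** We answer both questions for clusters of a common size $k$ that are released once complete. Arrivals are independent and otherwise arbitrary, except that each is absent with probability at least $\varepsilon$.

1. **One sample gives a constant ratio against the optimal online algorithm** (Theorem 3). From one independent copy of the input, our algorithm Shuttle builds a fixed timetable in polynomial time and routes all real arrivals along it. Its expected cost is $O(k/\varepsilon^2)$ times that of every online algorithm, including those with full knowledge of the distributions and unbounded computation.
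2. **The offline optimum is out of reach by a factor of $\Theta(\log N/\log\log N)$** (Theorem 4). The lower bound holds on a line, with i.i.d. uniform locations and a known periodic arrival rate, and it persists as the number of points tends to infinity. Shuttle attains the matching upper bound.

To our knowledge, the best earlier guarantee that applies to time-varying arrivals, against either benchmark, is the worst-case ratio $O(k\log n)$ for $n$ points [1]. We also extend Theorem 3 to Poisson arrivals and to samples drawn with inaccurate rates.

The proof rests on a lower bound specific to online algorithms. If one point is inserted into the input, an online solution must change along a path that never goes back before that point's arrival. Packing disjoint regions that such paths must cross gives a lower bound on every online algorithm. We show that a timetable learned from one sample meets it.

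## 2 Related Work

Emek, Kutten and Wattenhofer [8] introduced *Min-cost Perfect Matching with Delays* (MPMD). Building on [3], Ashlagi et al. [2] proved a worst-case lower bound of $\Omega(\log n/\log\log n)$. Dufay and Wattenhofer [7] gave a deterministic $O(\log^5 n)$ ratio. Ahmadian et al. [1] improved it to $O(\log n)$, and obtained $O(k\log n)$ for the $k$-way problem of Melnyk, Wang and Wattenhofer [15]. The stochastic results [6, 14] concern stationary arrivals. Our hard instance adapts the increasingly sparse phases of [2, 3] to independent arrivals.

Approximating the optimal *online* algorithm was studied for max-weight matching by Papadimitriou, Pollner, Saberi and Wajc [16]. Building a network on a sample and attaching real requests to it goes back to boosted sampling [11] and stochastic online Steiner tree [9]. Our Lemma 5 is the exchange argument customary in that line of work.

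Our timetables are time-monotone Steiner forests. With time reversed, they are the solutions of the dynamic servers problem of Charikar, Halperin and Motwani [4], and are related to rectilinear Steiner arborescences [17]. Our sweep follows the Triangle algorithm of [4] for the line (see also [13]), in which each request buys a whole interval around itself. In a general metric a whole ball is unaffordable, so we use part of the sample to choose a short tree inside it. The multiscale charging that makes this possible is in the spirit of Jones's traveling salesman theorem [12] and of light spanners [5]. Moats are a standard dual object for matchings and trees [10]. Ours are restricted in time.

## 3 Preliminaries

Let $(\mathcal X,d)$ be a finite metric space, let $k\ge2$ be the cluster size, and let $[T]=\{1,\dots,T\}$ be the rounds. A *point* $v$ has a location $x_v\in\mathcal X$ and an arrival time $t_v\in[T]$.

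There are $N$ agents. Agent $i$ independently draws, from its own distribution $P_i$, either a point or the symbol $\bot$, meaning that it is absent. We assume that $P_i(\bot)\ge\varepsilon$ for all $i$, where $0<\varepsilon\le1/2$. The input $\sigma$ is the set of points drawn, each labeled by its agent, and $\mathcal I$ denotes its distribution. The i.i.d. model of [6], run for $T$ rounds with idle probability at least $\varepsilon$, is a special case: agent $t$ can arrive only in round $t$, and all agents share one distribution over locations.

In each round, an online algorithm sees the new points and may irrevocably form clusters of exactly $k$ pending points. All points must be clustered by the end of round $T$. Since $|\sigma|$ is random, one *short* cluster of fewer than $k$ points is allowed, in round $T$ only. Writing $w_v$ for the waiting time of $v$, the **total cost** is
$$
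\mathrm{tc}=\sum_{C}\Big(\sum_{v\in C}w_v+\frac1{|C|-1}\sum_{\{u,v\}\subseteq C}d(x_u,x_v)\Big),
$$
where the second term is zero for a singleton. On clusters of size $k$, this is the pairwise objective of [6] divided by $k-1$. As in $k$-way matching [15], a point waits until its cluster is complete. We do not treat the variant in [6] where points join partially filled clusters.

Let $\mathcal A(\mathcal I)$ be the expected cost of an algorithm $\mathcal A$, and let $\mathrm{Opt}(\mathcal I)$ be the expected offline optimum. Let $\mathrm{On}(\mathcal I)$ be the infimum of $\mathcal A(\mathcal I)$ over all online algorithms, which may be randomized and may depend on $\mathcal I$. Our algorithm knows neither $\mathcal I$ nor $\varepsilon$. It receives one independent labeled sample $\tilde\sigma\sim\mathcal I$ before round $1$.

**Space-time.** Embed $\mathcal X$ isometrically in $\ell_\infty^{\mathcal X}$ by $x\mapsto d(x,\cdot)$. Give $Z=\ell_\infty^{\mathcal X}\times\mathbb R$ the metric
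$$D\big((x,t),(y,s)\big)=\|x-y\|_\infty+|t-s|.$$
We write $B(z,r)$ for a closed ball, and $cH=B(z,cr)$ if $H=B(z,r)$. The length $\mathrm{len}$ of a set is its one-dimensional Hausdorff measure. For a finite set $V$ of points, let $\mathrm{mst}(V)$ be the length of a minimum spanning tree under $D$, and put
$$\tau(V)=\mathrm{mst}(V)+T-\max_{v\in V}t_v,\qquad \tau(\emptyset)=0.$$

An *escape path* of $v$ is a polygonal path in $Z$ from $v$ to time $T$ **along which time never drops below $t_v$**. A Borel set $U\subseteq Z$ is a *moat of width $w$* for $v$ if every escape path of $v$ has length at least $w$ inside $U$. Let $\mathrm{pack}(V)$ be the supremum of the total width of pairwise disjoint moats, one for each $v\in V$.

**Observation 1.** If $V'\subseteq V$, then $\mathrm{pack}(V')\le\mathrm{pack}(V)$ and $\tau(V')\le3\tau(V)$.

Indeed, the empty set is a moat of width zero. Shortcutting a doubled spanning tree gives $\mathrm{mst}(V')\le2\,\mathrm{mst}(V)$, and any two times in $V$ differ by at most $\mathrm{mst}(V)$.

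## 4 A Constant Competitive Algorithm from One Sample

A *timetable* is a rooted forest whose nodes have positions in $\mathcal X\times[T]$. Time does not decrease along the arc from a node to its parent, and all roots have time $T$. Several nodes may share a position. The length of a timetable is the sum of the $D$-lengths of its arcs.

We build a timetable from two sets of sample points. The set $S$ describes the geometry of the traffic, and the set $Q$ determines the departures.

**Hubs.** Identify coinciding points of $S$, and root a minimum spanning tree of $S$ at a latest point. Let $\ell_p$ be the length of the edge from $p$ to its parent, with $\ell_p=\tau(S)$ for the root. Fix an integer $j_0$ such that $512\cdot2^{j_0}$ is at most $1$ and at most every positive distance in $\mathcal X$.

We define families $\mathcal H_j$ of balls, called *hubs*. Start with $\mathcal H_{j_0-1}=\emptyset$. At each level $j\ge j_0$ with $2^j\le T$, obtain $\mathcal H_j$ from $\mathcal H_{j-1}$ in two steps.

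- *Plant.* Add $B(p,2^j)$ for every $p\in S$ with $\ell_p>2^{j-1}$.
- *Merge.* While, for some $p\in S$, the hubs contained in $B(p,2^j)$ have total radius greater than $2^{j+1}$, destroy them and create the hub $B(p,2^j)$.

**Radii and bases.** Algorithm 1 gives each $v\in Q$ a radius $\rho_v\le T-t_v$. Put
$$\delta(v,S)=\min\{T-t_v,\ D(v,S)\}.$$
We call $v$ **far** if $\rho_v\le32\,\delta(v,S)$. Otherwise, define $j(v)$ by $2^{j(v)}\le\rho_v/256<2^{j(v)+1}$, and consider the hubs of $\mathcal H_{j(v)}$ contained in $B(v,\rho_v/4)$. We call $v$ **heavy** if their total radius exceeds $3\rho_v$, and **light** otherwise.

Every light point receives a *base*: a tree directed towards $v$, all of whose nodes have time $t_v$. It is constructed in Lemma 2.

> **Algorithm 1: Sweep$(S,Q)$**
>
> 1. Build the hubs of $S$, and start with the empty timetable.
> 2. For each $v\in Q$, from latest to earliest, breaking ties by agent:
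>    - Let $\rho_v$ be the minimum of $T-t_v$ and the distance from $v$ to the nearest existing node.
>    - Add the node $v$ with an arc of length $\rho_v$, leading to that nearest node or to a new root $(x_v,T)$.
>    - If $v$ is light, add its base.

> **Algorithm 2: Shuttle**
>
> 1. Give each agent an independent uniform color in $\mathbb Z_3$. Let $\tilde\sigma_c$ be the sample points of color $c$, and compute $F_c=\text{Sweep}(\tilde\sigma_{c+1},\tilde\sigma_{c+2})$. Every node has a queue, and there is one common *pool*.
> 2. In each round $t$:
>    - Each arriving point of color $c$ finds the nearest node of $F_c$ with time at least $t$. It joins that node's queue if the distance is at most $T-t$. Otherwise, or if no such node exists, it joins the pool.
>    - Visit the nodes of time $t$, children before parents. At each node, form clusters of size $k$ from its queue for as long as possible. Move the remaining points to the parent's queue, or to the pool if the node is a root.
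> 3. At the end of round $T$, order the pool along a walk around a minimum spanning tree of $\sigma$. Cut it into consecutive groups of $k$, the last of which may be short.

**Geometric Interpretation.** Each arc is a shuttle carrying at most $k-1$ leftover points. We pay for $\rho_v$ with a half-ball that rises from $v$ into the future. These half-balls may overlap, because an earlier point just below $v$ has a half-ball of its own. The base of $v$ gives such points a nearby node to stop at, which keeps their half-balls small. The overlaps that remain are confined to the neighborhoods of hubs, and the hubs have small total radius.

We bound Shuttle's cost from above in Section 4.1, bound every online algorithm from below by the same quantity in Section 4.2, and combine the two in Section 4.3.

### 4.1 Upper Bounding Shuttle's Total Cost

In Lemmas 1–4, the sets $S$ and $Q$ are arbitrary.

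**Lemma 1.** *The hubs have the following properties.*

1. *Every hub of $\mathcal H_j$ has radius at most $2^j$. For each $p\in S$, the hubs of $\mathcal H_j$ contained in $B(p,2^j)$ have total radius at most $2^{j+1}$.*
2. *If $2^j\le\tau(S)$ and $p\in S$, there are distinct hubs $H_1,\dots,H_m\in\mathcal H_j$ such that $p\in H_1$, consecutive hubs intersect, and $H_m$ has radius $2^j$.*
3. *All hubs ever created have total radius at most $16\,\tau(S)$.*

*Proof.* Each merge reduces the number of hubs, so merging terminates. Part 1 follows.

For part 2, note that a hub is only ever replaced by a ball containing it. Hence, if $\ell_q>2^{j-1}$, then $q$ lies in a hub of $\mathcal H_j$ of radius $2^j$. This applies to the root. If instead $\ell_q\le2^{j-1}$, then at the level $i$ with $2^{i-1}<\ell_q\le2^i$ we planted a hub containing both $q$ and its parent. So some hub of $\mathcal H_j$ contains both. Follow the tree from $p$ to the first $q$ with $\ell_q>2^{j-1}$, list the corresponding hubs, and erase loops.

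For part 3, the hubs planted at $p$ have total radius at most $4\ell_p$, and $\sum_p\ell_p\le2\tau(S)$. So the total planted radius $A$ is at most $8\tau(S)$. Let $M$ be the total radius created by merges. A merge destroys more than twice the radius it creates, so $2M\le A+M$. Thus $A+M\le16\tau(S)$. ∎

If $v$ is not far, then $\delta(v,S)<\rho_v/32<T-t_v$. Hence there is a point $p_v\in S$ with
$$D(v,p_v)<\rho_v/32. \tag{1}$$
It follows that $\rho_v\le T-t_v\le\rho_v/32+\tau(S)$. In particular $2^{j(v)}\le\tau(S)$, so Lemma 1(2) applies at level $j(v)$.

**Lemma 2.** *For a light point $v$, we can select hubs of $\mathcal H_{j(v)}$ and build a base of length at most $390\rho_v$ such that:*

1. *every $p\in S\cap B(v,\rho_v/8)$ lies in $2H$ for some selected hub $H$;*
2. *for the center $z$ of each selected hub, the base has a node at $(x_z,t_v)$.*

*Proof.* Write $j=j(v)$. We grow a tree on $v$ and the selected centers. Suppose that some $p\in S\cap B(v,\rho_v/8)$ violates condition 1. Take its chain from Lemma 1(2). Let $H_1,\dots,H_i$ be the shortest prefix such that either its total radius $s$ is at least $2^j$, or $H_i$ meets a selected hub.

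No hub of this prefix is already selected. For $H_1$ this follows from the choice of $p$, and for the others from minimality. Also $s<2^{j+1}$. So the prefix lies within distance $2s<\rho_v/64$ of $p$, and hence inside $B(v,\rho_v/4)$.

Select these hubs, and join their centers by a path of length at most $2s$. Attach the path to the tree as follows.

- If $s\ge2^j$, join it to $v$, at cost at most $\rho_v/4<128s$.
- Otherwise, $H_i$ meets a previously selected hub $B(z,r)$. Then $2r<D(p,z)\le2s+r$, so $r<2s$. Join the center of $H_i$ to $z$, at cost at most $s+r\le3s$.

Now $p$ satisfies condition 1, and we repeat. The final tree has length at most $130$ times the total selected radius, which is at most $3\rho_v$ because $v$ is light. Move all nodes of the tree to time $t_v$, which lengthens no edge, and direct it towards $v$. ∎

It remains to bound the sum of the radii. Far points are covered by their definition. We treat heavy and light points in turn.

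**Lemma 3.** *The radii of the heavy points sum to at most $128\,\tau(S)$.*

*Proof.* Let $v$ be heavy and let $j=j(v)$, so that $\rho_v/2<2^{j+8}\le\rho_v$. By (1), $B(v,\rho_v/4)\subseteq B(p_v,2^{j+8})$. By Lemma 1(1), the hubs of $\mathcal H_{j+8}$ inside $B(v,\rho_v/4)$ therefore have total radius at most $2\rho_v$. At level $j$ this total exceeded $3\rho_v$. So hubs inside this ball, of total radius more than $\rho_v$, were destroyed at levels $j+1,\dots,j+8$. Charge $\rho_v$ to them.

Suppose a heavy point $u$ is processed after $v$ and $j(u)=j(v)$. Then $D(u,v)\ge\rho_u$ and $\rho_v<2\rho_u$, so $B(u,\rho_u/4)$ and $B(v,\rho_v/4)$ are disjoint. Each destroyed hub is thus charged by at most one point for each of eight values of $j$. Lemma 1(3) completes the proof. ∎

**Lemma 4.** *The radii of the light points sum to at most $32\,\mathrm{pack}(Q)+3072\,\tau(S)$.*

*Proof.* For a light point $v$, define a half-ball and a larger full ball:
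$$K_v=\{z\in B(v,\rho_v/32): t_z\ge t_v\},\qquad B_v=B(v,\rho_v/16).$$

**Claim 1.** *Let $u$ and $v$ be light, with $v$ processed first. If $B_u$ meets $K_v$, then $B_u\subseteq3H$ for some $H\in\mathcal H_{j(v)}$ of radius greater than $\rho_u/3$.*

To prove the claim, note that a common point of $B_u$ and $K_v$ gives
$$0\le t_v-t_u\le\rho_u/16,\qquad \rho_u\le D(u,v)\le\rho_u/16+\rho_v/32.$$
Hence $\rho_u\le\rho_v/30$, and (1) gives $D(p_u,v)\le3\rho_u/32+\rho_v/32\le\rho_v/8$. By Lemma 2, $p_u\in2H$ for a hub $H=B(z,r)$ selected by $v$. The node $(x_z,t_v)$ exists when $u$ is processed, so
$$\rho_u\le d(x_u,x_z)+(t_v-t_u)\le(\rho_u/32+2r)+\rho_u/16.$$
Thus $\rho_u<3r$. Every point of $B_u$ is then within $\rho_u/16+\rho_u/32+2r<3r$ of $z$, which proves the claim.

Call a ball an *obstacle* of $v$ if it meets $K_v$ and is inclusion-maximal in the family $\{3H:H\in\mathcal H_{j(v)}\}$. Let $U_v$ be $K_v$ with its obstacles removed. We establish three facts.

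*The sets $U_v$ are pairwise disjoint.* Suppose $K_u$ meets $K_v$, with $v$ processed first. By Claim 1, $K_u\subseteq3H$ for some $H\in\mathcal H_{j(v)}$. This ball meets $K_v$, so it is contained in an obstacle of $v$. Hence $K_u\cap U_v=\emptyset$.

*No ball is an obstacle of two points.* Suppose $3H$ is an obstacle of both $u$ and $v$, with $v$ processed first. It meets $K_u$ and has diameter at most $6\rho_u/256<\rho_u/32$, so $3H\subseteq B_u$. Thus $B_u$ meets $K_v$. Claim 1 gives $H'\in\mathcal H_{j(v)}$, of larger radius than $H$, with $3H\subseteq B_u\subseteq3H'$. This contradicts the maximality of $3H$ for $v$.

*The set $U_v$ is a moat for $v$ of width at least $\rho_v/32-6R_v$,* where $R_v$ is the total radius of the hubs $H$ such that $3H$ is an obstacle of $v$. Since $\rho_v\le T-t_v$, every escape path reaches distance $\rho_v/32$ from $v$. Until it first does so, it stays in $K_v$. The 1-Lipschitz function $D(v,\cdot)$ maps this initial part onto $[0,\rho_v/32]$. It maps an obstacle $B(z,3r)$ into an interval of length at most $6r$. The part of the path inside $U_v$ must cover the remaining values, which gives the stated width.

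By these facts and Lemma 1(3),
$$\mathrm{pack}(Q)\ge\sum_{v\text{ light}}\big(\rho_v/32-6R_v\big)\ge\frac1{32}\sum_{v\text{ light}}\rho_v-96\,\tau(S).\qquad∎$$

Adding the contributions of far, heavy and light points gives
$$\sum_{v\in Q}\rho_v\le32\sum_{v\in Q}\delta(v,S)+32\,\mathrm{pack}(Q)+3200\,\tau(S). \tag{2}$$
By Lemma 2, the timetable has length at most $391\sum_{v\in Q}\rho_v$.

We now use the randomness. Fix a color $c$. Let $R$ be the real points of color $c$, and let $S=\tilde\sigma_{c+1}$ and $Q=\tilde\sigma_{c+2}$.

**Lemma 5.** *For every nonnegative function $f$,*
$$\mathbb E\sum_{v\in R}f(v,S,Q)=\mathbb E\sum_{v\in Q}f(v,S,Q\setminus\{v\})=\mathbb E\sum_{v\in S}f(v,S\setminus\{v\},Q).$$

*Proof.* Let $S^{-i}$ and $Q^{-i}$ be the sets $S$ and $Q$ without agent $i$. They are independent of that agent's color and of its two draws. So agent $i$ contributes $\frac13\mathbb E f(v_i,S^{-i},Q^{-i})$ to each of the three expressions, where $v_i\sim P_i$ is an independent draw and $f(\bot,\cdot,\cdot)=0$. ∎

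**Theorem 1.** $\ \mathrm{Shuttle}(\mathcal I)\le O(k)\cdot\mathbb E\big[\mathrm{pack}(\sigma)+\tau(\sigma)\big].$

*Proof.* A cluster $C$ formed at a node $q$ costs at most $\sum_{v\in C}D(v,q)$, because $d(x_u,x_v)\le d(x_u,x_q)+d(x_v,x_q)$. A pooled point waits $T-t_v$.

Let $a_v$ be the distance from a real point $v$ to the first node it joins, or $T-t_v$ if it goes directly to the pool. By the triangle inequality, both costs above are covered by charging each point $a_v$ plus the lengths of the arcs it travels. Each arc carries at most $k-1$ points. So the points of color $c$ are charged at most
$$\sum_{v\in R}a_v+391(k-1)\sum_{v\in Q}\rho_v. \tag{3}$$

Let $f(v,S,Q)$ be the radius that $v$ would receive in $\text{Sweep}(S,Q\cup\{v\})$. The nodes that exist when $v$ is processed there have time at least $t_v$, and they all belong to $F_c$. Hence $a_v\le f(v,S,Q)$, and Lemma 5 gives
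$$\mathbb E\sum_{v\in R}a_v\le\mathbb E\sum_{v\in Q}\rho_v.$$

Applying Lemma 5 to $\delta$ instead gives
$$\mathbb E\sum_{v\in Q}\delta(v,S)=\mathbb E\sum_{v\in S}\delta(v,S\setminus\{v\})\le2\,\mathbb E\,\tau(S).$$
For the last inequality, if $|S|\ge2$, each term is at most the length of an incident spanning tree edge. If $|S|=1$, the only term is $\tau(S)$.

Both $S$ and $Q$ are subsets of $\tilde\sigma$, which is distributed as $\sigma$. By (2) and Observation 1,
$$\mathbb E\sum_{v\in Q}\rho_v\le10^4\,\mathbb E\big[\mathrm{pack}(\sigma)+\tau(\sigma)\big].$$
This bounds the expectation of (3) for each of the three colors.

It remains to pay for the distances in step 3. A group spanning a stretch of length $\lambda$ of the walk has distance cost at most $k\lambda/2$. The walk has length $2\,\mathrm{mst}(\sigma)$, so these costs sum to at most $k\,\tau(\sigma)$. ∎

### 4.2 Lower Bounding the Optimal Online Total Cost

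We draw a solution in $Z$. For a cluster $C$ formed in round $s$, choose a member's location $y$ that minimizes $\sum_{u\in C}d(x_u,y)$. The *star* of $C$ consists of the segments from $u$ to $(x_u,s)$ and from $(x_u,s)$ to $(y,s)$, for all $u\in C$. The *trace* $\Gamma$ is the union of the stars. By averaging, $\sum_u d(x_u,y)\le\frac2{|C|}\sum_{\{u,v\}\subseteq C}d(x_u,x_v)$, so
$$\mathrm{len}(\Gamma)\le2\,\mathrm{tc}. \tag{4}$$

The next lemma is the only place where we use that the competing algorithm is online.

**Lemma 6.** *Let $\Gamma(\sigma)$ be the trace of a deterministic online algorithm on input $\sigma$. Let $v$ be a point whose agent is absent from $\sigma$. Then $\Gamma(\sigma)\cup\Gamma(\sigma\cup\{v\})$ contains an escape path of $v$.*

*Proof.* The two runs agree before round $t_v$. Consider $v$ and the points of $\sigma$ that were not clustered before that round. Join two of them if they share a cluster in either run, and let $K$ be the connected component of $v$.

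Then $K$ is a union of clusters of the run with $v$, and $K\setminus\{v\}$ is a union of clusters of the run without $v$. The numbers $|K|$ and $|K|-1$ are not both multiples of $k$. So one of these clusters is short, and it was formed in round $T$.

Take the stars of all these clusters, and delete their parts before time $t_v$. Each truncated star is still connected, since its cluster was formed in round $t_v$ or later. If two clusters share a member $u$, both truncated stars contain $(x_u,\max\{t_u,t_v\})$. Their union is therefore a connected finite union of segments. It contains $v$, reaches time $T$, and has no point before time $t_v$. ∎

In the next two lemmas, $V$ is a fixed set of points of distinct agents. The input $\sigma$ keeps each point of $V$ independently with probability $q\in[\varepsilon,1-\varepsilon]$.

**Lemma 7.** *Every online algorithm has expected cost at least $\frac\varepsilon2\,\mathrm{pack}(V)$ on $\sigma$, even if it knows $V$.*

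*Proof.* Fix the algorithm's random bits, and fix disjoint moats $U_v$ of widths $\omega_v$. For $v\in V$, condition on which other points are kept. By Lemma 6, the two possible traces together have length at least $\omega_v$ inside $U_v$. Each occurs with probability at least $\varepsilon$, so
$$\mathbb E\,\mathrm{len}\big(\Gamma(\sigma)\cap U_v\big)\ge\varepsilon\,\omega_v.$$
Sum over the disjoint moats and apply (4). ∎

**Lemma 8.** *The expected offline optimum on $\sigma$ is at least $\varepsilon^2\tau(V)/9$.*

*Proof.* Assume $V\neq\emptyset$, and let $\Gamma$ be the trace of an optimal solution. Call a nonempty set $K\subseteq V$ *uneven* if $k$ does not divide $|\sigma\cap K|$. Conditioning on all but one of its points shows that $K$ is uneven with probability at least $\varepsilon$.

For $r>0$, join two points of $V$ if their distance is at most $2r$, and let $m(r)$ be the number of components. Their closed $r$-neighborhoods are disjoint. By Kruskal's algorithm,
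$$\mathrm{mst}(V)=2\int_0^\infty(m(r)-1)\,dr.$$

Form $\lfloor m(r)/2\rfloor$ disjoint pairs of components. With probability at least $\varepsilon^2$, both components of a given pair are uneven. In that case one of them, say $K$, does not contain the whole short cluster. Some cluster then has members both inside and outside $K$, and its star contains a point $z$ with $D(z,K)=D(z,V)=r$.

So the expected number of points of $\Gamma$ at distance exactly $r$ from $V$ is at least $\varepsilon^2(m(r)-1)/2$. Since $D(\cdot,V)$ is 1-Lipschitz, integrating over $r$ gives $\mathbb E\,\mathrm{len}(\Gamma)\ge\varepsilon^2\mathrm{mst}(V)/4$. By (4), the expected optimum is at least $\varepsilon^2\mathrm{mst}(V)/8$.

Finally, if $V$ itself is uneven, some point waits until round $T$. So the expected optimum is also at least $\varepsilon(T-\max_{v\in V}t_v)$. The two bounds give the lemma. ∎

**Theorem 2.** $\ \mathrm{On}(\mathcal I)\ge\frac\varepsilon2\,\mathbb E\,\mathrm{pack}(\sigma)\ $ *and* $\ \mathrm{On}(\mathcal I)\ge\mathrm{Opt}(\mathcal I)\ge\frac{\varepsilon^2}{27}\,\mathbb E\,\tau(\sigma).$

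*Proof.* Since $P_i(\bot)\ge\varepsilon$, the distribution $P_i$ is a mixture of $\bot$, with weight $\varepsilon$, and some distribution $P_i'$, with weight $1-\varepsilon$. Draw $V$ from the distributions $P_i'$, and keep each of its points independently with probability $1-\varepsilon$. The resulting set $\sigma\subseteq V$ has distribution $\mathcal I$. Apply Lemmas 7 and 8 conditionally on $V$, and then Observation 1. ∎

### 4.3 Shuttle's Constant Ratio-of-Expectations

**Theorem 3.** *There is an absolute constant $C$ such that, for every finite metric space, every horizon, every $k\ge2$, and all distributions with $P_i(\bot)\ge\varepsilon$,*
$$\mathrm{Shuttle}(\mathcal I)\le\frac{Ck}{\varepsilon^2}\,\mathrm{On}(\mathcal I).$$
*Shuttle uses one sample and runs in time polynomial in $N$, $T$ and the encoding length of the metric.*

*Proof.* Theorem 2 gives $\mathbb E[\mathrm{pack}(\sigma)+\tau(\sigma)]\le28\,\varepsilon^{-2}\,\mathrm{On}(\mathcal I)$. Now apply Theorem 1.

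For the running time, there are polynomially many levels, and each plants at most $N$ hubs. Each merge reduces the number of hubs, and each step in Lemma 2 covers a new sample point. Containment and intersection of balls in $Z$ are decided from their radii and the distance between their centers. Moats are used only in the analysis. ∎

**Remark (The value of the optimal online algorithm).** For fixed $k$ and $\varepsilon$, Theorems 1 and 2 show that
$$\mathrm{On}(\mathcal I)=\Theta\big(\mathbb E[\mathrm{pack}(\sigma)+\tau(\sigma)]\big).$$
The value of the control problem is thus determined, up to a constant, by a geometric statistic of a single input. The constant $C$ from our proof is of order $10^8$, and we have not tried to optimize it.

## 5 Extensions

We first determine the best ratio against the offline optimum, which shows that the benchmark of Theorem 3 cannot be replaced by $\mathrm{Opt}$. We then treat Poisson arrivals and inaccurate samples.

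### 5.1 Competing with the Offline Optimum

**Theorem 4.**

1. *For every instance with $N\ge16$,*
$$\mathrm{Shuttle}(\mathcal I)\le O\Big(\frac{k}{\varepsilon^{2}}\cdot\frac{\log N}{\log\log N}\Big)\,\mathrm{Opt}(\mathcal I).$$
2. *For all integers $h\ge3$ and $m\ge1$, there is an instance on $h^h$ locations of a line, with $\varepsilon=1/2$ and one agent for each of $m\,h^{2h}$ rounds, such that*
$$\mathrm{On}(\mathcal I)\ge\frac{h}{704\,k}\,\mathrm{Opt}(\mathcal I).$$
*The locations are i.i.d. uniform, and the arrival probability has period $h^{2h}$.*

Taking $m=1$ shows that part 1 is tight for fixed $k$ and $\varepsilon$. Letting $m\to\infty$ shows that the asymptotic ratio-of-expectations used in [6, 14] is not bounded by any constant independent of the metric space.

*Proof of part 1.* By Theorems 1 and 2, it suffices to show that every set $V$ of $n\ge1$ points and every integer $b\ge2$ satisfy
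$$\mathrm{pack}(V)\le\big(b+2\lceil\log_bn\rceil\big)\,\tau(V), \tag{5}$$
and then to take $b=\lceil\sqrt{\log N}\rceil+1$. A timetable whose nodes include $V$ contains an escape path of every $v\in V$, so its length is at least $\mathrm{pack}(V)$. We construct a short one.

List $V$ along a path of length at most $2\,\mathrm{mst}(V)$. In each stage, cut the list into blocks of $b$ consecutive points, the last possibly smaller. Keep a latest point of each block, connect the others to it, and delete them from the list. After $\lceil\log_bn\rceil$ stages only a latest point of $V$ remains, and we connect it to time $T$.

To make the connections, let $p_1,\dots,p_r$ run from either end of a block to its kept point $p_r$. Write $p_i=(x_i,t_i)$ and $\mu_i=\max\{t_1,\dots,t_i\}$. For $i<r$, add the arcs
$$p_i\to(x_i,\mu_i)\to(x_{i+1},\mu_{i+1}).$$
The second arc has length at most $D(p_i,p_{i+1})$. Deleting points never lengthens the path, so these arcs total at most $2\,\mathrm{mst}(V)$ per stage.

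The first arc has length at most $\Delta=\sum_{l<r}\max\{t_l-t_{l+1},0\}$. Consider the sum of the absolute time differences between neighbors in the list. It starts at no more than $2\,\mathrm{mst}(V)$. Deleting $p_2,\dots,p_{r-1}$ lowers it by $2\Delta$, and no deletion raises it. So the values $\Delta$ sum to at most $\mathrm{mst}(V)$ over all stages, and the first arcs total at most $b\,\mathrm{mst}(V)$. This proves (5). ∎

*Proof of part 2.* Put
$$s_i=h^{h+i-1},\qquad n_i=h^{h+1-i},\qquad L=h^{2h+1}=n_i\,s_{i+1}.$$
Let $\mathcal X=\{s_2,2s_2,\dots,L\}\subset\mathbb R$. The horizon consists of $m$ periods of $s_{h+1}=h^{2h}$ rounds, and we measure time from the start of a period. For $i\in[h]$, *phase $i$* consists of rounds $s_i+1,\dots,s_i+n_i$, so it ends by time $2s_i$. In each round of a phase, a point arrives with probability $1/2$, at a uniform location. Nothing arrives in other rounds.

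*Online cost.* Let $V$ have an independent uniform point in every round of every phase, so that $\sigma$ keeps each point of $V$ with probability $1/2$. For phase $i$, split $\mathcal X$ into $n_i$ equal blocks of consecutive locations. Each block contains a point of $V$ from this phase with probability at least $1-1/e>1/2$. Choose one such point from every odd-numbered block that has one. In expectation at least $n_i/4$ points are chosen, and they are more than $s_{i+1}$ apart.

Give each chosen point $v$ the half-ball $\{z\in B(v,s_{i+1}/4):t_z\ge t_v\}$. Its times lie strictly between $s_i$ and $s_{i+1}$, because $2s_i+s_{i+1}/4<s_{i+1}$. It is therefore a moat of width $s_{i+1}/4$, and all these moats are disjoint. Each phase contributes at least $L/16$ in expectation, so $\mathbb E\,\mathrm{pack}(V)\ge mhL/16$. By Lemma 7, $\mathrm{On}(\mathcal I)\ge mhL/64$.

*Offline cost.* At the starting time of each period, walk along the line, making a detour in time to each point of that period. Then return to the left end and advance to the end of the period. The length per period is at most
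$$L+\sum_{i=1}^h4n_is_i+L+L/h\le7L.$$
The whole walk visits every point and ends at time $T$. Cut the points into consecutive groups of $k$ along the walk, and form each group at its last arrival. A final short group is formed in round $T$ and is assigned the rest of the walk. A group assigned a stretch of length $\lambda$ costs at most $k\lambda$ for waiting and $k\lambda/2$ for distance. Hence $\mathrm{Opt}(\mathcal I)\le11kmL$, and the ratio follows. ∎

### 5.2 Poisson Arrivals and Inaccurate Samples

Suppose that the numbers of arrivals at the positions $(x,t)$ are independent Poisson variables with arbitrary unknown means $\lambda(x,t)$. The sample is drawn in the same way with means $\tilde\lambda$, where $\lambda/\beta\le\tilde\lambda\le\beta\lambda$ for some $\beta\ge1$. No agent labels are needed here. Shuttle colors every point independently and breaks ties by independent random marks.

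**Theorem 5.** *In this model, $\mathrm{Shuttle}(\mathcal I)\le O(k\beta^3)\,\mathrm{On}(\mathcal I)$.*

*Proof.* The sets $R$, $S$ and $Q$ are independent Poisson processes. For a Poisson process $\Pi$ with means $\nu$, the Mecke formula states that
$$\mathbb E\sum_{v\in\Pi}g(v,\Pi\setminus\{v\})=\sum_v\nu(v)\,\mathbb E\,g(v,\Pi).$$
Hence the second equality of Lemma 5 still holds, and its first expression is at most $\beta$ times the second.

Let $V$ be Poisson with means $2\beta\lambda$. The input and the sample are each distributed as a subset of $V$. So the proof of Theorem 1 gives
$$\mathrm{Shuttle}(\mathcal I)\le O(k\beta)\,\mathbb E\big[\mathrm{pack}(V)+\tau(V)\big].$$
The input is obtained by keeping each point of $V$ with probability $1/(2\beta)$. Lemmas 7 and 8 with $\varepsilon=1/(2\beta)$ bound the last expectation by $O(\beta^2)\,\mathrm{On}(\mathcal I)$. ∎

In particular, for matching with delays under arbitrary time-varying Poisson rates, one accurate sample gives an absolute constant ratio against the optimal online algorithm.

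## 6 Conclusions and Future Work

When the arrival distribution changes over time, independence no longer yields a constant ratio against the offline optimum. The gap is $\Theta(\log N/\log\log N)$, and knowing the distribution does not remove it. Against the optimal online algorithm, however, a fixed timetable built from one past input is within a constant factor, in every metric space.

The main question we leave open is whether the sample can be dropped: is there an algorithm with no prior information that is within a constant of $\mathrm{On}(\mathcal I)$ for all time-varying Poisson arrivals? It would also be useful to determine the right dependence on $k$ and $\varepsilon$, and to handle unequal cluster sizes, partially filled clusters and nonlinear delay costs.

## References

[1] S. Ahmadian, S. Chawla, R. Kumar, M. Purohit, S. Zhang. A general framework for matching with delays. arXiv:2610.21285, 2026.

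[2] I. Ashlagi, Y. Azar, M. Charikar, A. Chiplunkar, O. Geri, H. Kaplan, R. Makhijani, Y. Wang, R. Wattenhofer. Min-cost bipartite perfect matching with delays. APPROX/RANDOM, 2017.

[3] Y. Azar, A. Chiplunkar, H. Kaplan. Polylogarithmic bounds on the competitiveness of min-cost perfect matching with delays. SODA, 2017.

[4] M. Charikar, D. Halperin, R. Motwani. The dynamic servers problem. SODA, 1998.

[5] S. Chechik, C. Wulff-Nilsen. Near-optimal light spanners. SODA, 2016.

[6] S. Cohen. Delayed assignments in online non-centroid clustering with stochastic arrivals. arXiv:2601.16091, 2026.

[7] M. Dufay, R. Wattenhofer. A deterministic polylogarithmic competitive algorithm for matching with delays. SODA, 2026.

[8] Y. Emek, S. Kutten, R. Wattenhofer. Online matching: haste makes waste! STOC, 2016.

[9] N. Garg, A. Gupta, S. Leonardi, P. Sankowski. Stochastic analyses for online combinatorial optimization problems. SODA, 2008.

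[10] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM Journal on Computing, 1995.

[11] A. Gupta, M. Pál, R. Ravi, A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. STOC, 2004.

[12] P. Jones. Rectifiable sets and the traveling salesman problem. Inventiones Mathematicae, 1990.

[13] E. Kantor, S. Kutten. Optimal competitiveness for symmetric rectilinear Steiner arborescence and related problems. arXiv:1307.3080, 2013.

[14] M. Mari, M. Pawłowski, R. Ren, P. Sankowski. Online matching with delays and stochastic arrival times. arXiv:2210.07018, 2022.

[15] D. Melnyk, Y. Wang, R. Wattenhofer. Online $k$-way matching with delays and the $H$-metric. arXiv:2109.06640, 2021.

[16] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC, 2021.

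[17] S. Rao, P. Sadayappan, F. Hwang, P. Shor. The rectilinear Steiner arborescence problem. Algorithmica, 1992.
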